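# Correlated Noise and the Later Stages of OCMT: Limit Laws and Worst-Case Bounds for the False Positive Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The OCMT procedure of Chudik, Kapetanios and Pesaran tests each of $n$ covariates at level $p/n^{\delta}$. It then retests the rest, conditionally on those selected, at level $p/n^{\delta^*}$. We study these later tests when the noise variables are correlated with each other. We assume Gaussian noise independent of the target, fixed numbers of signals and pseudo-signals, a sample size of order $n^{\kappa_1}$, and $\delta>\max\{0,1-\kappa_1/2\}$.

Suppose first that the noise has a common factor whose loadings have a bounded density, continuous and positive at zero, as in one of the original Monte Carlo designs. For every such $\delta<1$ and every fixed $\delta^*\ge\delta$, the false positive rate tends to **one**. At $\delta=1$, the expected share of noise variables selected at the second stage is asymptotic to an explicit constant divided by $\ln n$.

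Over all noise covariance matrices, the worst-case expected share of noise variables selected is $\min\{1,n^{1-\delta}/\delta^*\}$, up to a factor $O(\sqrt{\ln n})$. This holds for fixed $\delta^*>\delta$ and for $\delta^*$ growing at a restricted polynomial rate. The sparse projection assumption of the original theory therefore cannot be dropped. A small change to the procedure restores the nominal rate for every covariance matrix when $\delta^*>1+\delta$.

## 1. Introduction

Many methods for high-dimensional regression work in stages, and each stage conditions on the covariates retained so far. A false selection therefore alters every subsequent test. We measure this effect for the One Covariate at a time Multiple Testing (OCMT) procedure of Chudik, Kapetanios and Pesaran (2018, henceforth CKP). Their assumptions and results are numbered here as in the presentation version of that paper.

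### 1.1 The problem of correlated noise

CKP divide the covariates into $k$ signals, $k^*$ pseudo-signals and the remaining noise variables. The sample size $T$ is of exact order $n^{\kappa_1}$, written $T=\ominus(n^{\kappa_1})$. Apart from terms due to pseudo-signals and exponentially small terms, their Theorem 1 bounds the expected false positive rate by

$$O\left(n^{-\varkappa\delta}\right)+O\left(n^{1-\kappa_1/3-\varkappa\delta}\right)+O\left(n^{1-\varkappa\delta^*}\right),\qquad\text{for every }0<\varkappa<1. \tag{1}$$

The last two terms also bound the probability that more than $k$ stages are used. The bound is polynomially small whenever $\delta>\max\{0,1-\kappa_1/3\}$ and $\delta^*>1$.

A stated attraction of OCMT is that the noise variables may be arbitrarily correlated among themselves. However, (1) is derived under CKP's Assumption 5, which allows only finitely many nonzero coefficients in the population projection of a candidate on the selected covariates. We ask what the best bound is when the noise correlations are left entirely free.

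### 1.2 Related approaches

- **Extensions of OCMT.** Su et al. (2023) treat additive models, and Chudik, Pesaran and Sharifvaghefi (2024) treat a single-stage version under parameter instability. Sharifvaghefi (2025) conditions on estimated factors, and Kapetanios, Sarafidis and Ventouri (2026) admit one covariate per stage. The last two methods address covariates correlated with the *signals*. Our factor is independent of both the signals and the target.
- **Inference after screening.** Freedman (1983) showed that irrelevant regressors which pass a screen look significant when refitted. Lee and Taylor (2014) give exact corrections for marginal screening. Our results concern the regressors that *fail* the screen.
- **Simultaneous inference over submodels.** Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018) study the largest $t$-ratio over a family of submodels. For submodels of size $m$, counting gives a bound of about $\{2m\ln(n/m)\}^{1/2}$. Their lower bounds maximise over submodels, so they do not describe the submodel that marginal screening chooses.

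Our upper bounds use this counting argument. The two-group design in our lower bounds is related to the design in the last two papers, in which one regressor is equally correlated with many others. One-factor designs with unequal loadings also underlie Dobriban's (2026) counterexample for the Benjamini–Hochberg procedure.

### 1.3 This paper

Under the Gaussian assumptions of Section 2, with $k$ and $k^*$ fixed and $\delta>\max\{0,1-\kappa_1/2\}$, we prove the following.

- With one factor in the noise, a loading density that is positive at zero, and $\delta<1$, the second-stage $t$-ratios of noise variables are of order $\ln n$. We find their limit law. All but a vanishing fraction of the noise variables are selected (Theorem 1).
- In the same design at $\delta=1$, the second stage selects on average a constant times $n/\ln n$ noise variables. The nominal figure is $pn^{1-\delta^*}$ (Theorem 2).
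- In the worst case over noise covariances, raising $\delta^*$ from one fixed value above $\delta$ to another does not improve the polynomial order of the false positive rate (Theorem 3).
- For $\delta<1$ there is a design in which marginal screening attains the counting bound, including its leading constant (Theorem 4).

Theorems 1 and 2 also hold for CKP's Monte Carlo design DGP-I(c).

## 2. The OCMT approach

### 2.1 The stages

The target is generated by

$$y_t=a+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T.$$

Let $k^\circ=k+k^*$, and let $\mathbf X_o$ be the $T\times k^\circ$ matrix of signals and pseudo-signals. The noise variables have index set $\mathcal N$, of size $n_0=n-k^\circ$, and observation matrix $\mathbf X$. For a set $D$ of covariates, $\mathbf M_D$ projects off those covariates and the constant vector $\boldsymbol\tau$. We write $\mathbf M_\tau$ when $D$ is empty.

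The $t$-ratio of covariate $i$ given $D$ is

$$t=\frac{\sqrt T\,\hat\rho}{\sqrt{1-\hat\rho^2}},\qquad \hat\rho=\frac{\mathbf x_i'\mathbf M_D\mathbf y}{\|\mathbf M_D\mathbf x_i\|\,\|\mathbf M_D\mathbf y\|}. \tag{2}$$

This is CKP's statistic, in which the residual sum of squares is divided by $T$.

Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. The critical values $c$ and $c_*$ are defined by

$$2\bar\Phi(c)=\alpha=pn^{-\delta},\qquad 2\bar\Phi(c_*)=pn^{-\delta^*},$$

where $0<p<1$ and $\delta>0$ are fixed and $\delta^*\ge\delta$. Then $c^2\sim2\delta\ln n$, and $c_*^2\sim2\delta^*\ln n$ uniformly in $\delta^*$.

**Stage 1** takes $D$ empty and selects every covariate with $|t|>c$. **Stage $j>1$** takes $D$ to be the covariates selected so far, and adds every other covariate with $|t|>c_*$. The procedure ends when a stage adds nothing. It also ends when more than $T-3$ covariates have been selected, since no further test can then be computed.

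We use the following notation.

- $A$ is the set of signals and pseudo-signals selected at stage 1.
- $\hat S$ is the set of noise variables selected at stage 1, and $\hat m=|\hat S|$.
- $t_{i,(2)}$ is the $t$-ratio of $i\in\mathcal N$ given $A\cup\hat S$. It is set to zero if $i\in\hat S$.
- $FPR^\circ$ is the share of noise variables finally selected, and $FPR^\circ_{(2)}$ is the share selected at stage 2.

CKP's false positive rate also counts pseudo-signals. It equals $FPR^\circ$ if $k^*=0$, and differs from it by $O(1/n)$ for fixed $k^*$. Finally, put

$$\lambda=pn^{1-\delta},\qquad r_n=\frac{\lambda}{\lambda+\delta^*}.$$

### 2.2 Assumptions

**Assumption 1.** The numbers $k\ge1$ and $k^*\geq 0$ are fixed, and $T=\ominus(n^{\kappa_1})$ for some $\kappa_1>0$. The matrix $(\boldsymbol\tau,\mathbf X_o,\mathbf y)$ has full column rank almost surely, and for some constant $\omega\in(0,1]$,

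$$\omega_T=\|\mathbf M_A\mathbf y\|/\|\mathbf M_\tau\mathbf y\|\to_p\omega .$$

**Assumption 2.** The matrix $\mathbf X$ is independent of $(\mathbf y,\mathbf X_o)$. Its rows are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, with $\boldsymbol\Sigma$ positive definite.

**Assumption 3.** The exponent $\delta^*$ may depend on $n$, and $\lambda+\delta^*=O(n^\gamma)$ for some $0<\gamma<\min\{1,\kappa_1/2\}$.

**Assumption 4 (factor noise).** For $i\in\mathcal N$, $x_{it}=b_if_t+\varepsilon_{it}$, where the loadings, the factor, the idiosyncratic terms and $(\mathbf y,\mathbf X_o)$ are mutually independent. In addition:

- $f_t\sim IIDN(0,1)$ and $\boldsymbol\varepsilon_t\sim IIDN(\mathbf 0,\boldsymbol\Omega)$.
- The $b_i$ are IID with a fixed bounded density $g$ that is continuous at zero, and $g(0)>0$.
- $\boldsymbol\Omega$ is a tridiagonal correlation matrix. The eigenvalues of its principal submatrices of order $l$ exceed a positive constant that depends only on $l$.

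### 2.3 Discussion of the assumptions

No particular distribution is imposed on the signals or errors. The quantity $1-\omega^2$ is the limiting $R^2$ of the regression on $A$. For fixed $\delta^*$, Assumption 3 says that $\delta>\max\{0,1-\kappa_1/2\}$, which includes every $\delta$ for which (1) tends to zero.

Assumption 4 allows $\boldsymbol\Omega=\mathbf I$. Given the loadings, it is the case $\boldsymbol\Sigma=\mathbf b\mathbf b'+\boldsymbol\Omega$ of Assumption 2.

Under a common factor, a candidate generally has a nonzero projection coefficient on every selected noise variable. CKP's Assumption 5 then fails when the number of such variables grows. Our results therefore do not contradict their theorem. They show that its Assumption 5 is a substantive restriction on the noise correlations.

## 3. Theoretical results

Proofs are in the Background section. We begin with an elementary benchmark.

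**Proposition 1.** *Under Assumptions 1 and 2, for fixed $\delta$ and $\delta^*$, and uniformly in $\boldsymbol\Sigma$,*

$$\Pr(\text{some noise variable is selected})\le(1+o(1))\left(pn^{1-\delta}+k^\circ pn^{1-\delta^*}\right).$$

In this setting $\delta^*\ge\delta>1$ is thus enough to exclude all noise, and $\delta^*>2$ is not needed. The remaining results concern what happens after a noise variable has passed stage 1.

### Theorem 1: The second stage when $\delta<1$

*Suppose that Assumptions 1 and 4 hold, that $\max\{0,1-\kappa_1/2\}<\delta<1$, and that $\delta^*=o(\ln n)$. Let $Z=\mathbf f'\mathbf M_\tau\mathbf y/\|\mathbf M_\tau\mathbf y\|$, which is standard normal and independent of the loadings. For any nonrandom sequence of indices $i\in\mathcal N$,*

$$\frac{t_{i,(2)}}{2\delta\ln n}=-\,\omega\,b_i\,\frac{Z}{1+Z^2}+o_p(1). \tag{3}$$

*Consequently $FPR^\circ_{(2)}\to_p1$ and $FPR^\circ\to_p1$.*

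The first stage selects a vanishing share of the noise variables, and the second selects nearly all the others. If $\kappa_1<1$, the final regression cannot be run.

### Theorem 2: The second stage when $\delta=1$

*Suppose that Assumptions 1 and 4 hold, that $\delta=1$, and that $\delta^*\ge1$ is fixed. Then*

$$E\left(FPR^\circ_{(2)}\right)\sim\frac{p\,\omega\,g(0)}{\sqrt{\delta^*}\,\ln n}\;E\left(\frac{|b_i|}{\sqrt{1+b_i^2}}\right). \tag{4}$$

This covers the values $(\delta,\delta^*)=(1,2)$ used by CKP, for which the nominal second-stage rate is $p/n^2$.

### Theorem 3: The worst case over noise covariances

*Suppose that Assumptions 1–3 hold and that $\delta^*\ge(1+\eta_0)\delta$ for a fixed $\eta_0>0$. Let $\mathcal L$ be the event that a noise variable is selected after stage 1, and put*

$$\ell_n=\sqrt{\ln(e/r_n)}+\sqrt{\frac{\ln n}{\lambda+\delta^*}}=O\left(\sqrt{\ln n}\right).$$

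*There is a constant $C$ such that the following hold for all large $n$.*

*(a) For every $\boldsymbol\Sigma$, $\Pr(\mathcal L)\le Cr_n$ and $E(FPR^\circ)\le Cr_n$.*

*(b) There is a nonrandom vector $\mathbf b$ such that, for $\boldsymbol\Sigma=\mathbf b\mathbf b'+\mathbf I$,*

$$\Pr\left(FPR^\circ_{(2)}\ge\tfrac12\right)\ge\frac{r_n}{C\ell_n}.$$

When $k=1$, part (b) is also a lower bound on the probability of using more than $k$ stages.

**Corollary 1.** *Under the conditions of Theorem 3:*

*(i) If $\delta^*$ is fixed, then $\sup_{\boldsymbol\Sigma}E(FPR^\circ)=n^{\min\{0,\,1-\delta\}+o(1)}$.*

*(ii) If $\delta<1$, then $\sup_{\boldsymbol\Sigma}E(FPR^\circ)\to0$ if and only if $\delta^*/n^{1-\delta}\to\infty$.*

Part (i) is immediate. For (ii), note that $\ell_n$ is bounded along any subsequence on which $r_n$ is bounded away from zero. Thus, when $\delta<1$, the later critical value must grow faster than $(n^{1-\delta}\ln n)^{1/2}$.

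### Theorem 4: The largest possible second-stage $t$-ratio

*Suppose that Assumptions 1 and 2 hold and that $\max\{0,1-\kappa_1/2\}<\delta<1$. Put $Q=\{2\hat m\ln(en/\hat m)\}^{1/2}$, with $Q=0$ if $\hat m=0$.*

*(a) With probability tending to one, uniformly in $\boldsymbol\Sigma$,*

$$\max_{i\in\mathcal N}|t_{i,(2)}|\le\omega_TQ+4\sqrt{\ln n}.$$

*(b) There is a sequence $\boldsymbol\Sigma=\mathbf b\mathbf b'+\mathbf I$ for which $\hat m=n^{1-\delta+o_p(1)}$ and $|t_{i,(2)}|=\omega Q(1+o_p(1))$, uniformly over a nonrandom set containing at least half of the noise variables.*

A critical value that adapts to the number of selected covariates must therefore also be of order $Q$ to protect against every $\boldsymbol\Sigma$.

### A modified procedure

The difficulty comes from conditioning on covariates that passed only the less demanding test. Consider instead running OCMT with $c_*$ at *every* stage, and afterwards appending each covariate whose first-stage $t$-ratio exceeds $c$ in absolute value.

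**Proposition 2.** *Under Assumptions 1 and 2, for fixed $\delta^*\ge\delta>0$ and uniformly in $\boldsymbol\Sigma$, the modified procedure satisfies*

$$E(FPR^\circ)\le(1+o(1))\left\{pn^{-\delta}+(k^\circ+1)pn^{1-\delta^*}\right\}.$$

*Outside an event of probability $O(n^{1-\delta^*})$, it selects every signal that OCMT, with $c_*$ at every stage, would select from $\mathbf X_o$ alone.*

For $\delta^*>1+\delta$ the bound is asymptotic to the nominal rate $pn^{-\delta}$. For $(\delta,\delta^*)=(1,2)$ it is $O(1/n)$.

## 4. Main intuition behind the results

The variable $Z$ measures the chance correlation between the factor and the target. For typical $Z$, the noise variables most likely to pass stage 1 are those whose variance is almost entirely idiosyncratic. Their loadings are of order $1/c$, and their $t$-ratios are close to $\pm c$. Even loadings this small shift the tail probabilities by a constant factor. Among the selected variables, the product of loading and $t$-ratio has mean about $Z$, and the squared loading has mean about $(1+Z^2)/c^2$.

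The second-stage regression uses these variables as a proxy for the factor, with no allowance for how they were chosen. In effect it estimates $Z$ by the ratio of the two means, $c^2Z/(1+Z^2)$. It then subtracts $b_i$ times this estimate from the score of each remaining variable. The error is of order $c^2$, while for fixed $\delta^*$ the critical value is of order $c$.

When $\delta=1$, enough variables pass stage 1 only if $|Z|$ is about $(2\ln\ln n)^{1/2}$ or more. The relevant event has probability of order $1/\ln n$, which explains (4).

## 5. A Monte Carlo design revisited

CKP's design DGP-I(c) has four positively correlated signals with unit coefficients and no pseudo-signals. Signals and errors are Gaussian and IID over time. Up to scale, the noise variables are $b_if_t+\varepsilon_{it}$ with $b_i\sim IIDN(1,1)$. The idiosyncratic terms form a first-order moving average across $i$, and $f_t$ is a Gaussian AR(1) process with coefficient $0.95$ and unit variance, which we take to be stationary. Only this persistence falls outside Assumption 4.

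**Corollary 2.** *In DGP-I(c) with $T=\ominus(n^{\kappa_1})$ and fixed $\delta^*$, the conclusions of Theorems 1 and 2 hold for the values of $\delta$ stated there. Here $g(0)=\phi(1)$, $\omega=\sqrt{1-R^2}$, and $Z$ is asymptotically standard normal.*

This does not conflict with the small false positive rates that CKP report. At $n=300$, $p=0.01$ and $\delta^*=2$, the right side of (4) is below $0.0004$. The corollary concerns how slowly the rate falls with $n$, and how it changes when $\delta$ drops below one.

## 6. Conclusion

When Gaussian noise variables may be arbitrarily correlated, the polynomial order of the worst-case false positive rate of OCMT is set by the first stage, for every fixed $\delta^*>\delta$ in the range studied. One common factor attains this order. Conditioning only on covariates that pass a sufficiently strict test removes the problem.

The bounds in Theorem 3 differ by the factor $\ell_n$, and we have not closed this gap. In particular, for $\delta=1$ and fixed $\delta^*>1$, we show that the worst-case expected rate is at least of order $(\ln n)^{-1/2}$, but we do not determine whether it tends to zero. Our upper bounds do not cover non-Gaussian noise or growing $k^*$.

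## Background: lemmas and proofs

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$ or $\boldsymbol\Sigma$. Subscripts that are index sets denote subvectors and submatrices.

### A.1 Nonrandom conditioning sets

**Lemma 1.** *Let Assumptions 1 and 2 hold. Let $S\subset\mathcal N$ be nonrandom with $|S|\le T-k^\circ-3$, and let $i\in\mathcal N\setminus S$. Let $A'$ be a set of signals and pseudo-signals determined by $(\mathbf y,\mathbf X_o,\mathbf X_S)$. The $t$-ratio of $i$ given $A'\cup S$ satisfies*

$$\Pr(|t|>x)\le(1+x^2/T)^{-(T-k^\circ-|S|-2)/2}.$$

*If $S$ is empty and $x^2=O(\ln n)$, then $\Pr(|t|>x)=2\bar\Phi(x)(1+o(1))$, uniformly in $\boldsymbol\Sigma$.*

*Proof.* The vector $\mathbf x_i$ is a linear combination of the columns of $\mathbf X_S$ plus a spherical Gaussian vector independent of $(\mathbf y,\mathbf X_o,\mathbf X_S)$. Conditionally, $\hat\rho$ is therefore one coordinate of a uniform unit vector in dimension $\nu=T-1-|A'|-|S|$.

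Hence $1-\hat\rho^2$ is Beta$(\nu',1/2)$ with $\nu'=(\nu-1)/2$. Its distribution function at $s$ is at most $s^{\nu'}$, because

$$\int_0^sv^{\nu'-1}(1-v)^{-1/2}dv=s^{\nu'}\int_0^1v^{\nu'-1}(1-sv)^{-1/2}dv .$$

Taking $s=(1+x^2/T)^{-1}$ gives the first claim.

Also, $t$ is conditionally distributed as a standard normal variable divided by an independent $(\chi^2_{\nu-1}/T)^{1/2}$. The denominator is $1+O(T^{-1/3})$ outside an event of probability $O(\exp(-T^{1/3}/C))$. Since $x^2T^{-1/3}\to0$, the second claim follows. ∎

**Proof of Propositions 1 and 2 and Theorem 3(a).** For nonrandom $S\subset\mathcal N$, define the *restricted run* to start stage 2 from $A\cup S$ and thereafter admit only signals and pseudo-signals. Its conditioning sets are determined by $(\mathbf y,\mathbf X_o,\mathbf X_S)$. It has at most $k^\circ+1$ stages after the first, and at most $k^\circ$ if $S$ is empty.

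On $\{\hat S=S\}$, OCMT uses these same conditioning sets up to and including the first later stage at which it selects a noise variable. For empty $S$, this observation about the first false selection is also made by Kapetanios, Sarafidis and Ventouri (2026).

Taking $S$ empty, Lemma 1 and a union bound give Proposition 1. Apply that proposition with both exponents equal to $\delta^*$, and add the expected share $(1+o(1))\alpha$ of appended noise variables. This gives the bound in Proposition 2. The last statement of Proposition 2 holds whenever no noise variable is selected before the appending step.

For Theorem 3(a), define $\theta>0$ by $(1-3\theta)(1+\eta_0)=1$, and let $m=\lfloor\theta\delta^*\rfloor$. By Lemma 1 and Markov's inequality,

$$\Pr(\hat m>m)\le(1+o(1))\lambda/(\theta\delta^*).$$

At most $(n_0+1)^m\le n^m$ subsets of $\mathcal N$ have size at most $m$. Assumption 3 gives $m=o(T)$ and $c_*^2=o(T)$, so Lemma 1 yields

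$$\Pr(\mathcal L,\ \hat m\le m)\le(k^\circ+1)\,n^{m+1-(1-o(1))\delta^*}\le(k^\circ+1)\,n^{1-\delta-\theta\delta^*}\le C\lambda/\delta^*,$$

where we used $\delta\le(1-3\theta)\delta^*$. Thus $\Pr(\mathcal L)\le C\min\{1,\lambda/\delta^*\}\le 2Cr_n$. Finally, $E(FPR^\circ)\le(1+o(1))\lambda/n+\Pr(\mathcal L)$, and $\lambda/n=O(r_n)$. ∎

### A.2 Reduction to a Gaussian vector

Let $\mathbf q=\mathbf M_\tau\mathbf y/\|\mathbf M_\tau\mathbf y\|$ and $\mathbf q_A=\mathbf M_A\mathbf y/\|\mathbf M_A\mathbf y\|$. Since $\mathbf q'\mathbf q_A=\omega_T$, we can write

$$\mathbf q_A=\omega_T\mathbf q+\bar\omega_T\tilde{\mathbf q},\qquad\bar\omega_T=(1-\omega_T^2)^{1/2},$$

where $\tilde{\mathbf q}$ is a unit vector orthogonal to $\mathbf q$ and $\boldsymbol\tau$. If $\omega_T=1$, choose $\tilde{\mathbf q}$ uniformly at random among such vectors.

The set $A$ depends only on $(\mathbf y,\mathbf X_o)$. Hence $\mathbf w=\mathbf X'\mathbf q$ and $\tilde{\mathbf w}=\mathbf X'\tilde{\mathbf q}$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, independent of $(\mathbf y,\mathbf X_o)$. Define

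$$S^\circ=\{i:|w_i|>c\,\Sigma_{ii}^{1/2}\},\qquad h_{i,S}(\mathbf w)=\frac{w_i-\boldsymbol\Sigma_{iS}\boldsymbol\Sigma_{SS}^{-1}\mathbf w_S}{(\Sigma_{ii}-\boldsymbol\Sigma_{iS}\boldsymbol\Sigma_{SS}^{-1}\boldsymbol\Sigma_{Si})^{1/2}}.$$

For $i\notin S^\circ$, put $h_i=h_{i,S^\circ}(\mathbf w)$ and $\tilde h_i=h_{i,S^\circ}(\tilde{\mathbf w})$. Given $(\mathbf w,\mathbf y,\mathbf X_o)$, each $\tilde h_i$ is standard normal.

**Lemma 2.** *Under Assumptions 1–3 there is $\eta_1>0$ such that, uniformly in $\boldsymbol\Sigma$ and outside an event of probability $O(r_nn^{-\eta_1})$, we have $\hat S=S^\circ$ and*

$$\max_{i\notin S^\circ}\left|t_{i,(2)}-\omega_Th_i-\bar\omega_T\tilde h_i\right|\le n^{-\eta_1}.$$

*Proof.* Fix $\gamma_1$ with $\gamma<\gamma_1<\min\{1,\kappa_1/2\}$, and put $\bar m=\lfloor n^{\gamma_1}\rfloor$. Let $\boldsymbol\zeta=\mathbf X'\mathbf q_A=\omega_T\mathbf w+\bar\omega_T\tilde{\mathbf w}$, and condition on $(\mathbf y,\mathbf X_o)$.

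The singular values of an $N\times l$ standard Gaussian matrix, $N\ge l$, lie within $\sqrt l+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). For $J\subset\mathcal N$ and $\mathbf M\in\{\mathbf M_\tau,\mathbf M_A\}$, apply this to $\mathbf M\mathbf X_J\boldsymbol\Sigma_{JJ}^{-1/2}$, written in an orthonormal basis of the range of $\mathbf M$. Apply it also to the column $\boldsymbol\Sigma_{JJ}^{-1/2}\boldsymbol\zeta_J$. Take $x^2=2(\delta+3)|J|\ln n$ and sum over $J$. Outside an event of probability $O(n^{-\delta-1})$, every $J$ with $|J|\le\bar m+1$ satisfies

$$\left\|\boldsymbol\Sigma_{JJ}^{-1/2}\frac{\mathbf X_J'\mathbf M\mathbf X_J}{T}\boldsymbol\Sigma_{JJ}^{-1/2}-\mathbf I\right\|\le C\sqrt{\frac{|J|\ln n}{T}},\qquad\|\boldsymbol\Sigma_{JJ}^{-1/2}\boldsymbol\zeta_J\|^2\le C|J|\ln n. \tag{5}$$

*Stage 1.* By (2), $i\in\hat S$ exactly when

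$$|w_i|>c\,(\mathbf x_i'\mathbf M_\tau\mathbf x_i/T)^{1/2}(1+c^2/T)^{-1/2}.$$

Under (5), therefore, $\hat S=S^\circ$ unless some $|w_i|/\Sigma_{ii}^{1/2}$ lies within $C\ln n/\sqrt T$ of $c$. Since $\phi(c)\le Cc\alpha$, this has probability $O(\lambda(\ln n)^{3/2}/\sqrt T)$. Also $\Pr(|S^\circ|>\bar m)\le\lambda/\bar m$. Because $\lambda=O(r_nn^\gamma)$ and $n^{-\delta}=O(r_n)$, all the exceptional probabilities are $O(r_nn^{-\eta_1})$ for small $\eta_1$.

*Stage 2.* Let $J=S^\circ\cup\{i\}$ and $\mathbf G=\mathbf X_J'\mathbf M_A\mathbf X_J/T$. Partitioned regression gives

$$t_{i,(2)}=\frac{(\mathbf G^{-1}\boldsymbol\zeta_J)_i}{\{(\mathbf G^{-1})_{ii}\,(1-\boldsymbol\zeta_J'\mathbf G^{-1}\boldsymbol\zeta_J/T)\}^{1/2}}.$$

Write $\mathbf G^{-1}=\boldsymbol\Sigma_{JJ}^{-1/2}(\mathbf I+\boldsymbol\Delta)\boldsymbol\Sigma_{JJ}^{-1/2}$ and $\boldsymbol\xi=\boldsymbol\Sigma_{JJ}^{-1/2}\boldsymbol\zeta_J$. Let $\mathbf v$ be column $i$ of $\boldsymbol\Sigma_{JJ}^{-1/2}$, scaled to unit length. Then $h_{i,S^\circ}(\boldsymbol\zeta)=\mathbf v'\boldsymbol\xi$, whereas

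$$t_{i,(2)}=\frac{\mathbf v'(\mathbf I+\boldsymbol\Delta)\boldsymbol\xi}{\left[\mathbf v'(\mathbf I+\boldsymbol\Delta)\mathbf v\,\{1-\boldsymbol\xi'(\mathbf I+\boldsymbol\Delta)\boldsymbol\xi/T\}\right]^{1/2}}.$$

By (5), the difference is at most $C(\|\boldsymbol\Delta\|+\|\boldsymbol\xi\|^2/T)\|\boldsymbol\xi\|\le C\bar m\ln n/\sqrt T$, which is polynomially small. Linearity of $h_{i,S^\circ}$ completes the proof. ∎

### A.3 Factor noise

Under Assumption 4, Lemma 2 applies conditionally on the loadings. We have $w_j=b_jZ+e_j$, where $Z=\mathbf f'\mathbf q\sim N(0,1)$, $\mathbf e\sim N(\mathbf 0,\boldsymbol\Omega)$, $\mathbf b$ and $\omega_T$ are mutually independent. With $S=S^\circ$, define

$$H=\sum_{j\in S}b_jw_j,\quad B=\sum_{j\in S}b_j^2,\quad H_\Omega=\mathbf b_S'\boldsymbol\Omega_{SS}^{-1}\mathbf w_S,\quad B_\Omega=\mathbf b_S'\boldsymbol\Omega_{SS}^{-1}\mathbf b_S.$$

If $i\notin S$ and $\boldsymbol\Omega_{iS}=\mathbf 0$, the Sherman–Morrison formula gives

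$$h_i=\frac{b_iZ+e_i-b_iH_\Omega/(1+B_\Omega)}{\{1+b_i^2/(1+B_\Omega)\}^{1/2}}. \tag{6}$$

For a given $i$, these conditions fail with probability at most $3\alpha$.

**Lemma 3.** *Let Assumption 4 hold. Put $I_j=I(j\in S^\circ)$ and $\mu(z)=n_0\alpha g(0)/\{c\,\phi(z)\}$, and let $E_z$ denote expectation given $Z=z$. Uniformly in $|z|\le c^{1/4}$,*

$$n_0E_z(I_jb_jw_j)=\mu(z)\{z+o(1+|z|)\},\qquad n_0E_z(I_jb_j^2)=\mu(z)\frac{1+z^2}{c^2}(1+o(1)),$$

$$n_0E_z(I_jb_j^2w_j^2)\le C\mu(z)(1+z^2),\qquad n_0E_z(I_jb_j^4)\le C\mu(z)\frac{1+z^4}{c^4}.$$

*Proof.* Drop the subscript $j$, and put

$$s=\frac{bz+e}{\sqrt{1+b^2}},\qquad v=z\sqrt{1+b^2}-bs,\qquad\varrho=\frac b{\sqrt{1+b^2}}.$$

Then $I=I(|s|>c)$ and $e^2+z^2=s^2+v^2$. For fixed $|s|>c$, the map $b\mapsto v$ is a bijection of the real line with derivative $z\varrho-s$. On $|s|>c$, the conditional density of $(s,v)$ is therefore

$$\frac{\phi(s)\phi(v)}{\phi(z)}\cdot\frac{g(b)\sqrt{1+b^2}}{|s-z\varrho|}.$$

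Let $E^\circ$ refer to independent standard normal $s$ and $v$, with $s$ conditioned on $|s|>c$. For any function $F$ of $(b,w)$,

$$n_0E_z(IF)=\mu(z)E^\circ(F\Lambda),\qquad\Lambda=\frac{c\,g(b)\sqrt{1+b^2}}{g(0)\,|s-z\varrho|}.$$

From $|bs|\le|v|+|z|(1+|b|)$ we obtain $c|b|\le|bs|\le2(|z|+|v|)$. Since $bw=bs\sqrt{1+b^2}$, each of $\Lambda$, $|bw|/(1+|z|)$ and $c|b|/(1+|z|)$ is bounded by a fixed polynomial in $|v|$. This proves the two inequalities.

Along any sequence with $|z|\le c^{1/4}$, we have $|s|/c\to1$, $b\to0$ and $\Lambda\to1$ in probability under $E^\circ$. Since $bs=z\sqrt{1+b^2}-v$, it follows that

$$bw=z-v+o_p(1+|z|),\qquad c^2b^2=(z-v)^2+o_p(1+z^2).$$

Dominated convergence gives the two expansions. ∎

Given $Z$, the summands of $H$ and $B$, indexed by $j\in\mathcal N$, are 1-dependent. The conditional variances of $H$ and $B$ are thus at most three times the respective bounds in Lemma 3.

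We also need to control adjacent selections. Suppose $|Z|\le c^{1/4}$. By the Cauchy–Schwarz inequality, $j\in S^\circ$ implies $|e_j|>c'=(c^2-c^{1/2})^{1/2}$, an event of probability $n^{-\delta+o(1)}$. If both $j$ and $j+1$ belong to $S^\circ$, one of $|e_j\pm e_{j+1}|$ exceeds $2c'$. The variances of $e_j\pm e_{j+1}$ are bounded away from 4 by Assumption 4. Hence, for some $\eta_2>0$, the number $N_2$ of adjacent pairs in $S^\circ$ satisfies

$$E\{N_2\,I(|Z|\le c^{1/4})\}\le n^{1-\delta-2\eta_2}. \tag{7}$$

**Proof of Theorem 1.** For each fixed $z$, $\mu(z)$ is of order $\lambda/c$ and grows polynomially. Lemma 3 and Chebyshev's inequality give

$$H/\mu(Z)=Z+o_p(1),\qquad c^2B/\mu(Z)=1+Z^2+o_p(1). \tag{8}$$

We next replace $(H,B)$ by $(H_\Omega,B_\Omega)$. With probability tending to one,

$$|Z|\le c^{1/4},\qquad \max_j|e_j|\le2\sqrt{\ln n},\qquad N_2\le n^{1-\delta-\eta_2}.$$

We may also assume that $S^\circ$ contains no run of $2\lceil2/\delta\rceil$ consecutive indices. Such a run requires $\lceil2/\delta\rceil$ independent $|e_j|$ to exceed $c'$, which happens somewhere with probability at most $n^{-1+o(1)}$.

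On these events, $j\in S^\circ$ implies $(c-|Z|)|b_j|\le|e_j|$, so $|b_j|\le C$ and $|w_j|\le Cc$. The matrix $\boldsymbol\Omega_{SS}^{-1}$ is block diagonal, with blocks of bounded order and norm. At most $2N_2$ indices lie in blocks of order greater than one. Therefore

$$|H_\Omega-H|+|B_\Omega-B|\le CcN_2=o(\lambda/c^3),$$

and (8) holds for $(H_\Omega,B_\Omega)$ as well.

It follows that $B_\Omega\to_p\infty$ and $H_\Omega/(1+B_\Omega)=c^2\{Z/(1+Z^2)+o_p(1)\}$. Since $b_i$, $e_i$, $Z$ and $\tilde h_i$ are $O_p(1)$, equation (6) and Lemma 2 give (3).

The variable $b_iZ/(1+Z^2)$ has a fixed distribution with no atom at zero, and $c_*=o(\ln n)$. Hence $\Pr(|t_{i,(2)}|>c_*)\to1$. The sequence of indices was arbitrary, so the convergence is uniform in $i$. Thus $E(FPR^\circ_{(2)})\to1$, which proves the last claim. ∎

**Proof of Theorem 2.** Here $c_*$ and $c$ have the same order. Call an event *negligible* if its probability is $o(c^{-2})$. Put

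$$\pi_n=\frac{2pg(0)}{c\,c_*},\qquad\psi(z)=\frac{\mu(z)|z|}{c_*},\qquad\varrho_i=\frac{b_i}{\sqrt{1+b_i^2}}.$$

For fixed $x>0$, let $z_x>0$ solve $\psi(z_x)=x$. Then $\phi(z_x)/z_x\sim\pi_n/(2x)$, so $z_x\to\infty$ and $z_x^2=O(\ln c)$. Mills' ratio gives

$$\Pr\{\psi(Z)>x\}\sim\pi_n/x. \tag{9}$$

Fix $0<\eta<1<K$. By Lemma 3, $E\{B\,I(\psi(Z)\le K)\}\le Cz_K^3/c^3$. Hence $\{\psi(Z)\le K,\ B>c^{-1/2}\}$ is negligible. So is $\{\psi(Z)\le K,\ N_2>0\}$, by (7). The exceptional events for Lemma 2 and for (6) are also negligible, as is the event that $|e_i|$ or $|\tilde h_i|$ exceeds $c^{1/4}$.

When $N_2=0$ we have $(H_\Omega,B_\Omega)=(H,B)$. On $\{\psi(Z)\le K\}$ and off these negligible events, (6) therefore yields

$$t_{i,(2)}=-\omega_T\varrho_iH(1+o(1))+o(c_*), \tag{10}$$

with nonrandom bounds on both remainders. We consider three ranges of $\psi(Z)$.

*The range $\psi(Z)\le\eta$.* By (10), selection requires $|H|>c_*/2$. Lemma 3 gives $E_z(H^2)\le C\{\mu(z)+\mu(z)^2\}(1+z^2)$. The derivative of $z/\phi(z)$ is $(1+z^2)/\phi(z)$, so

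$$E\{H^2I(\psi(Z)\le\eta)\}\le\frac{Cz_\eta^3}{c}+\frac{Cz_\eta}{c^2\phi(z_\eta)}\le C\eta+o(1),$$

where $C$ does not depend on $\eta$. By Markov's inequality, this range contributes at most $(C\eta+o(1))\pi_n$ to $\Pr(|t_{i,(2)}|>c_*)$.

*The range $\eta<\psi(Z)\le K$.* Here $|z|\to\infty$ and $\mu(z)\ge\eta c_*/z_K\to\infty$, uniformly. Conditionally on this range, Lemma 3 and Chebyshev's inequality give $|H|/c_*=\psi(Z)+o_p(1)$. By (9), the conditional law of $\psi(Z)$ converges to the law with density proportional to $x^{-2}$ on $(\eta,K)$. Both $\omega_T$ and $\varrho_i$ are independent of $Z$. By (10), the contribution divided by $\pi_n$ converges to

$$\int_\eta^K\Pr(\omega|\varrho_i|x>1)\,\frac{dx}{x^2}=E\left(\omega|\varrho_i|-K^{-1}\right)_+.$$

*The range $\psi(Z)>K$.* By (9), the contribution is at most $(K^{-1}+o(1))\pi_n$.

Letting $\eta\to0$ and $K\to\infty$ gives $\Pr(|t_{i,(2)}|>c_*)\sim\pi_n\omega E|\varrho_i|$, uniformly in $i$. The event $|t_{i,(2)}|>c_*$ is exactly selection at stage 2: if stage 1 selects nothing, then $|t_{i,(2)}|\le c\le c_*$. Since $c\,c_*\sim2\sqrt{\delta^*}\ln n$, (4) follows. ∎

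**Proof of Corollary 2.** In DGP-I(c), $\boldsymbol\Omega$ is tridiagonal and positive definite. Its first off-diagonal entry is $1/\sqrt2$ and the others are $1/2$. Only finitely many principal submatrices of each order occur, so the eigenvalue condition holds. Each signal has a fixed nonzero correlation with $y_t$. All four therefore belong to $A$ with probability tending to one, and $\omega^2=1-R^2$.

The preceding proofs use only (5) and the joint law of

$$(\omega_T,\mathbf b,Z,\tilde Z,\mathbf e,\tilde{\mathbf e}), \tag{11}$$

where $\tilde Z=\mathbf f'\tilde{\mathbf q}$ and $\tilde{\mathbf w}=\mathbf b\tilde Z+\tilde{\mathbf e}$. We check both for the persistent factor.

Let $\mathbf E$ be the matrix of idiosyncratic terms, and put $\mathbf W=(\mathbf f,\ \mathbf E_J\boldsymbol\Omega_{JJ}^{-1/2})$. Then $\mathbf X_J\boldsymbol\Sigma_{JJ}^{-1/2}=\mathbf W\mathbf U$ for a matrix $\mathbf U$ with orthonormal columns. For (5) it thus suffices to bound $\mathbf W'\mathbf M\mathbf W/T-\mathbf I$ and $\mathbf W'\mathbf q_A$. The idiosyncratic blocks are handled as in Lemma 2.

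The covariance matrix of $\mathbf f$ has unit diagonal and norm at most $1.95/0.05=39$. Gaussian and Bernstein tail bounds give $\mathbf f'\mathbf q_A=O(\sqrt{\ln n})$ and $\mathbf f'\mathbf M\mathbf f/T=1+O(\sqrt{\ln n/T})$, outside an event of probability $O(n^{-\delta-1})$. Given $\mathbf f$ and $\mathbf M$, the cross block of $\mathbf W'\mathbf M\mathbf W$ is $N(\mathbf 0,\mathbf f'\mathbf M\mathbf f\,\mathbf I)$, and the same union bound over $J$ applies. Thus (5) holds as before.

The law of $(\mathbf y,\mathbf X_o)$ is invariant under orthogonal maps that fix $\boldsymbol\tau$. Hence $(\mathbf q,\tilde{\mathbf q})$ is a uniform orthonormal pair in $\boldsymbol\tau^\perp$, independent of $\omega_T$. Given $\mathbf f$, the pair $(Z,\tilde Z)$ is distributed as $\|\mathbf M_\tau\mathbf f\|$ times two coordinates of a uniform unit vector in dimension $T-1$. It is independent of the other components of (11), whose joint law is unchanged.

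Two coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within $O(1/N)$ of $N(\mathbf 0,\mathbf I_2)$ in total variation (Diaconis and Freedman, 1987). Allowing for the scale factor, the law of (11) is within $O(\sqrt{\ln n/T}+n^{-\delta-1})=o(c^{-2})$ of its law under Assumption 4. Neither conclusion is affected. ∎

### A.4 The two-group design

Take $\boldsymbol\Omega=\mathbf I$ and nonrandom loadings. A *weak group* of $n_1=\lfloor n_0/2\rfloor$ noise variables has a common loading $b>0$, with $b=O(1)$. The remaining *strong group* has loading $n$.

Suppose that $\max_j|e_j|\le2\sqrt{\ln n}$ and $|Z|\le c-1$. Then no strong variable belongs to $S^\circ$. Substituting $H=BZ+b\sum_{j\in S^\circ}e_j$ and $B=b^2|S^\circ|=O(n)$ in (6), we obtain, uniformly over the strong group,

$$h_i=-(1+o(1))V+o(1),\qquad V=\frac{b\sum_{j\in S^\circ}e_j-Z}{(1+b^2|S^\circ|)^{1/2}}. \tag{12}$$

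**Proof of Theorem 3(b).** *Choice of the loading.* Let $K$ be a large constant. Let $z_0>0$ be the unique solution of

$$\lambda e^{z_0^2/2}=K\left(\lambda+\delta^*+\frac{c\sqrt{\delta^*}}{z_0}\right), \tag{13}$$

and call the common value $m_0$. Then $e^{z_0^2/2}\ge K$, so $z_0\ge1$ and $m_0=O(n^\gamma c)$. Hence $z_0^2\le2(\gamma+\delta-1+o(1))\ln n$, and

$$d^2:=c^2-z_0^2\ge(1-\gamma)\ln n.$$

In particular $c-z_0\to\infty$. Set $b=z_0/d$, which is bounded and satisfies $\sqrt{1+b^2}=c/d$.

*The first stage.* Condition on $Z=z\in[z_0,z_0+1/z_0]$. A weak variable belongs to $S^\circ$ exactly when $e_j>d_+$ or $e_j<-d_-$, where

$$d_+=\frac{c^2-z_0z}{d}\in[d-1/d,\ d],\qquad d_-=\frac{c^2+z_0z}{d}\ge d+\frac{2z_0^2}{d}.$$

Let $m_+$ count the selections of the first kind. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing, its mean $\mu_+$ satisfies

$$\mu_+\ge n_1\bar\Phi(d)\ge n_1\bar\Phi(c)e^{z_0^2/2}\ge m_0/5\ge K\delta/5 .$$

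Let $W_-$ be the sum of $|e_j|$ over selections of the second kind. Using $\phi(d)\le2d\,\bar\Phi(d)$,

$$E_z(W_-)=n_1\phi(d_-)\le n_1\phi(d)e^{-2z_0^2}\le2d\mu_+K^{-4}.$$

For large $K$, Chebyshev's and Markov's inequalities show that, with conditional probability at least $3/4$,

$$m_+\ge\mu_+/2\ge m_0/10\ge12,\qquad W_-\le d\mu_+/8\le dm_+/4 .$$

We intersect this event with $\max_j|e_j|\le2\sqrt{\ln n}$, $\max_i|\tilde h_i|\le2\sqrt{\ln n}$ and $\omega_T\ge\omega/2$. Each of these has conditional probability tending to one, uniformly in $z$. The intersection therefore has conditional probability at least $1/2$.

*The second stage.* On the intersection, $|S^\circ|\le m_++W_-/d\le2m_+$ and $\sum_{j\in S^\circ}e_j\ge2dm_+/3$. Since $z\le2z_0$, the numerator of $V$ is at least $z_0m_+/2$. Thus

$$V\ge\frac{z_0m_+/2}{1+(z_0/d)\sqrt{2m_+}}\ge\frac14\min\left\{z_0m_+,\ d\sqrt{m_+/2}\right\}.$$

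By (13), $z_0m_+\ge Kc\sqrt{\delta^*}/10$ and $m_+\ge K\delta^*/10$. Hence $V\ge C^{-1}\sqrt{K\delta^*\ln n}$, where $C$ does not depend on $K$.

Now $c_*\le2\sqrt{\delta^*\ln n}$ and $\delta^*\ge\delta$. By (12), we can fix $K$ so large that $|\omega_Th_i+\bar\omega_T\tilde h_i|>c_*+1$ for every strong variable. Outside the exceptional event of Lemma 2, the whole strong group is then selected at stage 2.

*The probability.* Since $z_0\ge1$,

$$\Pr(z_0\le Z\le z_0+1/z_0)\ge e^{-3/2}\frac{\phi(z_0)}{z_0}\ge\frac{\lambda}{Cm_0z_0}.$$

If $c\sqrt{\delta^*}/z_0\ge\lambda+\delta^*$, then (13) gives $m_0z_0\le2Kc\sqrt{\lambda+\delta^*}$. Otherwise $m_0\le2K(\lambda+\delta^*)$ and $z_0^2\le2\ln(2K/r_n)$. In both cases $m_0z_0\le C(\lambda+\delta^*)\ell_n$. The required probability is therefore at least $r_n/(C\ell_n)-O(r_nn^{-\eta_1})$, and the second term is of smaller order. ∎

**Proof of Theorem 4.** The statistics do not involve $\delta^*$, so we may apply Lemma 2 with $\delta^*=\delta$.

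(a) For nonrandom $(i,S)$, $h_{i,S}(\mathbf w)$ is standard normal. There are at most $n(en/m)^m$ such pairs with $|S|=m$. By a union bound over the pairs and over $m$, with probability at least $1-n^{-1/2}$ every pair satisfies

$$h_{i,S}(\mathbf w)^2\le2|S|\ln(en/|S|)+5\ln n .$$

Also $\max_i|\tilde h_i|\le2\sqrt{\ln n}$ with probability at least $1-1/n$. Since $\sqrt5\,\omega_T+2\bar\omega_T\le3$, Lemma 2 gives the claim.

(b) Use the two-group design with $b=c^{-1/2}$. Condition on $Z=z>0$; the case $z<0$ is symmetric. A weak variable belongs to $S^\circ$ when $e_j>d_+$ or $e_j<-d_-$, where now $d_\pm=c\sqrt{1+b^2}\mp bz\sim c$.

The number of selections of the first kind is binomial with mean $\mu_+=n^{1-\delta+o(1)}$. Each has expected overshoot at most $1/d_+$. Their number is therefore $\mu_+(1+o_p(1))$, and the sum of their $e_j$ is $c\mu_+(1+o_p(1))$.

Both $\bar\Phi(d_-)/\bar\Phi(d_+)$ and $\phi(d_-)/\phi(d_+)$ are at most $e^{-2bzd_+}$, which tends to zero. Selections of the second kind thus contribute $o_p(\mu_+)$ to the number and $o_p(c\mu_+)$ to the sum.

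Hence $\hat m=n^{1-\delta+o_p(1)}$, $b^2\hat m\to_p\infty$, and $V=c\sqrt{\hat m}\,(1+o_p(1))$. Since $c^2/\{2\ln(en/\hat m)\}\to_p1$, we have $V=Q(1+o_p(1))$. Finally $\max_i|\tilde h_i|=O_p(\sqrt{\ln n})=o_p(Q)$, so (12) and Lemma 2 give the result on the strong group. ∎
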